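\documentclass[aps,prl,reprint,longbibliography,nofootinbib,floatfix]{revtex4-2}

\newcommand{\papertitle}{Counting Squeezed Pairs: One-Shot Entanglement Cost of Gaussian States and Nonadditivity at Low R\'enyi Order}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\id}{\mathbb I}
\newcommand{\dd}{\mathrm d}
\newcommand{\bR}{\boldsymbol R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\sC}{\mathsf C}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\papertitle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entanglement needed to prepare one copy of a Gaussian state with very
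small error is governed by an integer: the least number $k$ of two-mode
squeezed pairs in a Gaussian preparation of the state. For every
entangled Gaussian state of finitely many modes, we prove that the optimal
infidelity of preparation from Schmidt rank $M$, by arbitrary local
operations and classical communication, is $\exp[-\Theta(M^{1/k})]$, with
state-dependent constants. The one-shot entanglement cost at error
$\epsilon\to0$ is therefore $k\log\log(1/\epsilon)+O(1)$. The integer $k$
also equals the least rank of a classical Gaussian noise that makes the state
separable. It is far from additive: for every $N$ there are $N$ entangled
Gaussian states whose tensor product needs a single squeezed pair.
Finally, for every order $0<\alpha<1/2$ we construct two Gaussian channels
with nonadditive minimum output R\'enyi entropy, and two Gaussian states
with nonadditive R\'enyi entanglement of formation. Both quantities are
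known to be additive for Gaussian systems at $\alpha\ge1$.
\end{abstract}

\maketitle

Two laboratories that share a maximally entangled state of Schmidt rank
$M$ can approximate other states by local operations and classical
communication (LOCC) \cite{Bennett,BuscemiDatta}. For many copies of a
bosonic Gaussian target, this task is now well understood. The
entanglement cost is attained by Gaussian decompositions and is additive
\cite{AdessoEoF,GAcost}. Gao and Adesso \cite{GA} extended both statements
to the R\'enyi entanglement of formation of every order $\alpha>1$, which
gave them the exact decay rate of the fidelity below the cost. They also
proved that Gaussian channels have additive minimum output R\'enyi
entropies for $\alpha\ge1$.

We ask about the opposite regime, with a single copy and a large supply of
entanglement. How fast does the optimal fidelity approach one as $M$
grows? For a pure target the answer can be read from its Schmidt spectrum.
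It is also known for a squeezed probe sent through a pure-loss channel or a
quantum-limited amplifier, where the support of the state restricts its
decompositions \cite{GA}. A generic mixed Gaussian state has full support,
and the general converse bound of Ref.~\cite{GA} becomes trivial once
$\log M$ reaches the entanglement cost. Witnesses of the Schmidt number
\cite{TerhalHorodecki,Shahandeh,Liu} exclude exact preparation below some
rank, but they do not give a rate of convergence. These results leave room
for non-Gaussian protocols that use the noise in the target to converge
much faster than any truncated Gaussian preparation.

In this Letter we determine the rate for every entangled Gaussian state, up
to a constant factor in the exponent. It depends on one integer, which we
call the \emph{pair number} and which can be described either by the
squeezed pairs that create the entanglement or by the noise that destroys it
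(Theorem~\ref{thm:pairs}). The error decays as a stretched exponential whose
power is the inverse of this integer (Theorem~\ref{thm:main}). The result
covers bound entangled states, and it gives the order of the optimal
error in simulating thermal-loss channels (Corollary~\ref{cor:sim}).

This regime is tied to R\'enyi orders near zero, and there Gaussian
additivity breaks down. One squeezed pair can supply arbitrarily many
suitably chosen entangled targets at once (Theorem~\ref{thm:many}). A
related construction gives Gaussian channels and states that violate
additivity at any prescribed order below one half
(Theorem~\ref{thm:channels}).

\emph{The pair number.}---We use the conventions of Ref.~\cite{GA}. Alice
and Bob hold $d=d_A+d_B<\infty$ modes, with quadratures
$\bR=(\bR_A,\bR_B)$ and commutators $[R_j,R_l]=i\Omega_{jl}$, where
$\Omega=\Omega_A\oplus\Omega_B$. A real symmetric matrix $V$ is physical
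if $V+i\Omega\ge0$, and $\rho_V$ is the centered Gaussian state with
covariance $V$. The vacuum has covariance $\id$, and a covariance $\Gamma$
is pure if $\Gamma\Omega\Gamma=\Omega$. We write $\cC(V)$ for the compact
convex set of physical $X\le V$. Logarithms are natural.

A \emph{seed} of $V$ is a pure $\Gamma\le V$. Random local displacements
turn the corresponding pure Gaussian state into $\rho_V$ \cite{Wolf}. Up to
local Gaussian unitaries, that pure state is a product of local vacua and
two-mode squeezed vacua \cite{BoteroReznik}. Each squeezed pair contributes
two to the rank of the off-diagonal block $\Gamma_{AB}$, so we define the
pair number by
\begin{equation}
 k(V)=\min_{\Gamma\le V,\ \Gamma\ {\rm pure}}\tfrac12\rank\Gamma_{AB}.
 \label{eq:k}
\end{equation}
It ignores how strongly the pairs are squeezed. A Gaussian state is
separable exactly when it has a product seed \cite{WernerWolf}, that is,
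when $k(V)=0$.

\begin{theorem}[Three descriptions of the pair number]\label{thm:pairs}
For every physical $V$,
\begin{align}
 k(V)&=\min_{X\in\cC(V)}\tfrac12\rank X_{AB}\label{eq:kmixed}\\
 &=\min\{\rank P:\ P\ge0,\ \rho_{V+P}\ \text{separable}\},
 \label{eq:knoise}
\end{align}
where $P$ is real. Moreover, $k(V+\delta\id)=k(V)$ for all sufficiently
small $\delta>0$.
\end{theorem}

The proof is in the Supplemental Material. Equation~\eqref{eq:knoise}
counts the independent real Gaussian variables that must be used to
displace the modes in order to erase the entanglement. Since a separable
state has positive partial transpose (PPT), it implies
\begin{equation}
 k(V)\ge n_-\bigl(V+i[\Omega_A\oplus(-\Omega_B)]\bigr),
 \label{eq:pt}
\end{equation}
where $n_-$ counts negative eigenvalues. An entangled Gaussian state with
one mode on either side is never PPT \cite{WernerWolf}, so a product of $n$
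such states has pair number $n$.

\emph{The cost of high fidelity.}---Let $F_V^*(n,M)$ be the largest squared
fidelity with $\rho_V^{\otimes n}$ that LOCC can reach from a maximally
entangled state of Schmidt rank $M$. Write
$p_1(\psi)\ge p_2(\psi)\ge\dots$ for the Schmidt probabilities of a pure
state $\psi$. It is proved in Sec.~SV of Ref.~\cite{GA} that
\begin{equation}
 1-F_V^*(1,M)=\inf_\mu\int\sum_{j>M}p_j(\psi)\,\dd\mu(\psi),
 \label{eq:fid}
\end{equation}
where $\mu$ runs over all pure-state ensembles of $\rho_V$.

We also extend the R\'enyi measures of Ref.~\cite{GA} to $0<\alpha<1$. With
$S_\alpha(\omega)=(1-\alpha)^{-1}\log\Tr\omega^\alpha$, set
\begin{align*}
 E^{\rm av}_{F,\alpha}(\rho_V)&=\inf_\mu\int S_\alpha(\psi_A)\,\dd\mu,\\
 E^{\rm c}_{F,\alpha}(\rho_V)&=\frac{\alpha}{1-\alpha}\log\inf_\mu
       \int(\Tr\psi_A^\alpha)^{1/\alpha}\,\dd\mu,
\end{align*}
and let $G_\alpha(V)$ be the least marginal entropy $S_\alpha$ of a seed.
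At these orders Jensen's inequality and the displaced seeds give
$E^{\rm av}_{F,\alpha}\le E^{\rm c}_{F,\alpha}\le G_\alpha$.

\begin{theorem}[High-fidelity dilution]\label{thm:main}
Let $\rho_V$ be an entangled Gaussian state and $k=k(V)$. There are
constants $c,C>0$, depending only on $V$, such that for all $M\ge1$
\begin{equation}
 e^{-CM^{1/k}}\le1-F_V^*(1,M)\le e^{-cM^{1/k}} .
 \label{eq:main}
\end{equation}
For all $0<\alpha<1$, each of $E^{\rm av}_{F,\alpha}(\rho_V)$,
$E^{\rm c}_{F,\alpha}(\rho_V)$ and $G_\alpha(V)$ lies within $C$ of
$k\log(1/\alpha)$.
\end{theorem}

If $M_\epsilon$ is the least rank that gives fidelity $1-\epsilon$, the
one-shot entanglement cost is thus
\begin{equation}
 \log M_\epsilon=k(V)\log\log(1/\epsilon)+O(1),\qquad\epsilon\to0 .
 \label{eq:loglog}
\end{equation}
Doubling the number of correct digits costs $k(V)$ ebits on average, however
weak the entanglement is. In particular no finite rank suffices for exact
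preparation, even for the four-mode PPT entangled states of
Ref.~\cite{WernerWolf}. For comparison, Liu \emph{et al.}~\cite{Liu}
certified Schmidt numbers that grow exponentially with the number of copies
of a PPT Gaussian state, and asked whether large values can be certified
with few modes.

The upper bound in Eq.~\eqref{eq:main} comes from truncating a seed with $k$
pairs. The lower bound has to hold for every decomposition of $\rho_V$. Its
starting point is that the components $\psi$ of any decomposition inherit
the Gaussian tails of $\rho_V$. As in Hardy's uncertainty principle
\cite{Hardy}, such tails are restrictive. Consider the filtered vectors
\[
 \bigl(e^{\ell_A\cdot\bR_A/2}\otimes e^{\ell_B\cdot\bR_B/2}\bigr)|\psi\rangle,
\]
with real $\ell=(\ell_A,\ell_B)$ in a cube of side $r$. For a fixed fraction
of the cube, the filtered state is localized in phase space and its
covariance lies in $\cC(V+\delta\id)$. The derivative of Bob's mean with
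respect to Alice's filter is half the off-diagonal block of that covariance,
which has rank at least $2k$ by Theorem~\ref{thm:pairs}. A covering argument
then shows that, with Bob's filter held fixed, Alice can steer him to about
$r^{2k}$ well-separated locations. Filtering changes the relevant amplitudes
by at most $e^{O(r^2)}$. Hence about $r^{2k}$ Schmidt probabilities of
$\psi$ exceed $e^{-O(r^2)}$ (Theorem~\ref{thm:tails}).

\emph{Simulating noisy links.}---Let $F^{\rm sim}_{n,M}(\cN)$ be the optimal
fidelity of simulating $n$ uses of a channel $\cN$ by LOCC and Schmidt rank
$M$, against adaptive tests of any energy. Gao and Adesso computed it for
pure loss and quantum-limited amplification, and left thermal loss open
\cite{GA}. Theorem~\ref{thm:main} gives the order of the error for thermal
loss, thermal amplification and additive noise.

\begin{corollary}[Phase-insensitive channels]\label{cor:sim}
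Let $\cN$ be the one-mode Gaussian channel $V\mapsto\tau V+y\id$, with
$\tau,y>0$ and $|1-\tau|\le y<1+\tau$. For each $n\ge1$ there are $c,C>0$,
depending on $\cN$ and $n$, such that for all $M\ge1$
\begin{equation}
 e^{-CM^{1/n}}\le1-F^{\rm sim}_{n,M}(\cN)\le e^{-cM^{1/n}}.
\end{equation}
\end{corollary}

The power of $M$ is thus the same as for pure loss, all the way up to the
entanglement-breaking threshold $y=1+\tau$.

\emph{Many states from one pair.}---Equation~\eqref{eq:pt} makes the pair
number additive on products of two-mode states. In the presence of bound
entanglement it need not grow at all.

\begin{theorem}[One pair for $N$ targets]\label{thm:many}
For every $N$ there are entangled Gaussian states
$\rho_{V_1},\ldots,\rho_{V_N}$, each with two modes per party, such that
\begin{equation}
 k(V_1\oplus\dots\oplus V_N)=k(V_1)=\dots=k(V_N)=1 .
\end{equation}
\end{theorem}

By Eq.~\eqref{eq:pt}, at least $N-1$ of these states are PPT. A single
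two-mode squeezed vacuum prepares their tensor product exactly, and a single
shared random variable disentangles all of them. By
Eq.~\eqref{eq:loglog}, preparing all $N$ costs the same as preparing one, up
to a term that stays bounded as $\epsilon\to0$. Likewise,
\begin{equation}
 \lim_{\alpha\to0}
 \frac{E_{F,\alpha}(\rho_{V_1}\otimes\dots\otimes\rho_{V_N})}
      {\sum_sE_{F,\alpha}(\rho_{V_s})}=\frac1N
\end{equation}
for both unrestricted measures. The construction, given in the End Matter,
spreads one weakly squeezed pair over the $N$ systems and cancels the
resulting correlations between systems by local squeezing.

\emph{Nonadditive Gaussian channels.}---A weakly squeezed pair with
squeezing $r$ has entropy of order $r^{2\alpha}$ at a fixed order
$\alpha<1$. If it can be removed by adding $O(r)$ to the squeezing of pairs
that are already present, the entropy falls whenever $2\alpha<1$. This
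exchange can be realized between two channels. Write
$S^{\min}_\alpha(\cN)=\inf_\rho S_\alpha[\cN(\rho)]$, with no restriction on
the input.

\begin{theorem}[Nonadditivity below one half]\label{thm:channels}
For every $0<\alpha<1/2$ there are two-mode Gaussian channels $\cN_1,\cN_2$,
depending on $\alpha$, with
\begin{equation}
 S^{\min}_\alpha(\cN_1\otimes\cN_2)
 <S^{\min}_\alpha(\cN_1)+S^{\min}_\alpha(\cN_2).
 \label{eq:nonadd}
\end{equation}
There are also Gaussian states with two modes per party for which
\begin{equation}
 G_\alpha(V_1\oplus V_2)
 <E^{\rm av}_{F,\alpha}(\rho_{V_1})+E^{\rm av}_{F,\alpha}(\rho_{V_2}),
 \label{eq:nonaddstates}
\end{equation}
so none of $E^{\rm av}_{F,\alpha}$, $E^{\rm c}_{F,\alpha}$, $G_\alpha$ is
additive on Gaussian states.
\end{theorem}

The joint input that gives the violation is Gaussian, and the
single-channel lower bounds hold for all inputs. For finite-dimensional
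channels, violations were found near order zero in Ref.~\cite{Cubitt} and
are now known at all orders \cite{Leung}. Yang and Gour \cite{YangGour}
identified $\alpha=1/2$ as a threshold for the local additivity of such
channels. Theorem~\ref{thm:channels} places violations inside the Gaussian
class, where additivity holds for every $\alpha\ge1$ \cite{GA}.

\emph{Discussion.}---The many-copy cost of a Gaussian state depends on how
strongly its seeds are squeezed. We have shown that the leading term of its
one-shot cost at high fidelity depends only on how many pairs they contain.
No non-Gaussian protocol improves this term, but joint preparation of
different targets can reduce it by an arbitrarily large factor.

Our proof does not identify the best constants in Eq.~\eqref{eq:main}, and
we do not know whether $-M^{-1/k}\log[1-F_V^*(1,M)]$ converges.
Corollary~\ref{cor:sim} accordingly gives the order of the thermal-loss
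error and not its exact value. Our counterexamples say nothing about orders
$1/2\le\alpha<1$. Finally, Theorem~\ref{thm:pairs} expresses $k(V)$ as a
rank minimization under linear matrix inequalities, and we leave open
whether it can be computed efficiently.

\setcounter{equation}{0}
\renewcommand{\theequation}{E\arabic{equation}}
\renewcommand{\theHequation}{E\arabic{equation}}
\section*{End Matter}

\emph{Doublets.}---Both constructions use pairs of annihilation operators
$a=(a_1,a_2)^\top$ and their partners
\[
 \tilde a=J\begin{pmatrix}a_1^\dagger\\a_2^\dagger\end{pmatrix},\qquad
 J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
For $L=ua+v\tilde a$ and $L'=u'a+v'\tilde a$ with complex coefficients,
\begin{equation}
 \begin{aligned}
 [L_\mu,L_\nu'^\dagger]&=(u\bar u'-v\bar v')\,\delta_{\mu\nu},\\
 [L_\mu,L'_\nu]&=-(uv'+vu')\,J_{\mu\nu}.
 \end{aligned}
 \label{eq:doublet}
\end{equation}

\emph{Proof of Theorem~\ref{thm:many}.}---System $s$ consists of a doublet
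$a^s$ for Alice and a doublet $b^s$ for Bob. Choose distinct angles
$\phi_s\in(0,\pi/2)$, put $c_s=\cos\phi_s$ and $\sigma_s=\sin\phi_s$, and
define
\[
 L^s=a^s+c_sb^s+\sigma_s\tilde b^s,\qquad
 W_s=\sum_{\mu=1}^2L_\mu^{s\dagger}L_\mu^s .
\]
The terms of $W_s$ that involve only one party add up to the total photon
number plus $2\sigma_s^2$. The other terms have zero mean in a centered
product state. Adding classical noise cannot lower $\langle W_s\rangle$, so
every separable Gaussian state obeys
\begin{equation}
 \langle W_s\rangle\ge2\sigma_s^2 .
 \label{eq:witness}
\end{equation}

Collect the $2N$ modes of each party into vectors $a$ and $b$. Let
$\mathsf P,\mathsf Q$ be real symmetric $2N\times2N$ matrices with
$2\times2$ blocks $\mathsf P_{st},\mathsf Q_{st}$ and zero diagonal blocks.
Let $\mathsf Z$ be the rank-one matrix all of whose blocks equal
$\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. Set
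\begin{gather*}
 K_A=\tfrac12a^{\dagger\top}\mathsf Pa^\dagger-{\rm h.c.},\qquad
 K_B=\tfrac12b^{\dagger\top}\mathsf Qb^\dagger-{\rm h.c.},\\
 K_{AB}=a^{\dagger\top}\mathsf Zb^\dagger-{\rm h.c.}
\end{gather*}
The state
$e^{\varepsilon K_A}e^{\varepsilon K_B}e^{\varepsilon K_{AB}}|0\rangle$ has
one squeezed pair, and its covariance is $\Gamma=\id+O(\varepsilon)$. Up to
$O(\varepsilon^2)$, it has $\langle aa^\top\rangle=\varepsilon\mathsf P$,
$\langle bb^\top\rangle=\varepsilon\mathsf Q$ and
$\langle ab^\top\rangle=\varepsilon\mathsf Z$, while the moments
$\langle a_i^\dagger a_j\rangle$, $\langle a_i^\dagger b_j\rangle$,
$\langle b_i^\dagger b_j\rangle$ vanish. Hence
\begin{equation}
 \langle W_s\rangle=2\sigma_s^2-2\sigma_s\varepsilon+O(\varepsilon^2).
 \label{eq:violation}
\end{equation}
For $s<t$, the coefficients of $\varepsilon$ in the matrices
$\langle L^s_\mu L^{t\dagger}_\nu\rangle$ and
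$\langle L^s_\mu L^t_\nu\rangle$ are, respectively,
\begin{gather*}
 (c_s\sigma_t\mathsf Q_{st}+\sigma_sc_tJ\mathsf Q_{st}J)J^\top
   +\sigma_t\mathsf Z_{st}J^\top+\sigma_sJ\mathsf Z_{ts}^\top,\\
 \mathsf P_{st}+c_t\mathsf Z_{st}+c_s\mathsf Z_{ts}^\top
   +c_sc_t\mathsf Q_{st}+\sigma_s\sigma_tJ\mathsf Q_{st}J^\top .
\end{gather*}
The map $\mathsf Q_{st}\mapsto J\mathsf Q_{st}J$ is an involution, so the
bracket is a linear map of $\mathsf Q_{st}$ with eigenvalues
$\sin(\phi_t\pm\phi_s)\ne0$. We can therefore choose $\mathsf Q_{st}$ to
cancel the first expression, and then $\mathsf P_{st}$ to cancel the second.

Let $\Pi_s$ be the orthogonal projector onto the span of the coefficient
vectors of the quadratures $L^s_\mu+L_\mu^{s\dagger}$ and
$i(L^s_\mu-L_\mu^{s\dagger})$, and let $\Pi=\sum_s\Pi_s$. We have arranged
that $\Pi_s\Gamma\Pi_t=O(\varepsilon^2)$ for $s\ne t$. Define
\[
 V=\sum_s\Pi_s\Gamma\Pi_s+\lambda\varepsilon^2\Pi+2(\id-\Pi).
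\]
This matrix is a direct sum $V_1\oplus\dots\oplus V_N$ over the systems. In
blocks defined by $\Pi$ and $\id-\Pi$,
\[
 V-\Gamma=\begin{pmatrix}\lambda\varepsilon^2\id+O(\varepsilon^2)&O(\varepsilon)\\
 O(\varepsilon)&\id+O(\varepsilon)\end{pmatrix},
\]
with error terms independent of $\lambda$. A Schur complement shows that
$V\ge\Gamma$ for a large fixed $\lambda$ and all small $\varepsilon$. Thus
$V$ is physical and $k(V)\le1$. The mean of $W_s$ depends only on
$\Pi_sV\Pi_s$, so Eq.~\eqref{eq:violation} also holds in $\rho_{V_s}$. By
Eq.~\eqref{eq:witness}, each $\rho_{V_s}$ is entangled for small
$\varepsilon>0$. A noise that disentangles the product also disentangles
each factor, so Eq.~\eqref{eq:knoise} gives $1\le k(V_s)\le k(V)\le1$.
\hfill$\square$

\emph{Proof of Theorem~\ref{thm:channels}.}---Given operators
$L_1,\ldots,L_m$ linear in the quadratures, couple the system to $m$ vacuum
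modes $e_j$ by the Gaussian unitary
\begin{equation}
 U_\varepsilon=\exp\Bigl[\varepsilon\sum_j
        (L_je_j^\dagger-L_j^\dagger e_j)\Bigr],
 \label{eq:coupling}
\end{equation}
and discard those modes. Call the resulting channel $\cN_\varepsilon$. For
a pure state $\psi$ of finite energy, let
$\sC(\psi)_{jl}=\langle L_j^\dagger L_l\rangle
-\langle L_j^\dagger\rangle\langle L_l\rangle$. If the $L_j$ and their
adjoints span all quadratures, Lemma~\ref{lem:weak} shows that, for
$0<\alpha<1$,
\begin{equation}
 \lim_{\varepsilon\downarrow0}\frac{1-\alpha}{\varepsilon^{2\alpha}}\,
 S^{\min}_\alpha(\cN_\varepsilon)=\inf_\psi\Tr\sC(\psi)^\alpha .
 \label{eq:weak}
\end{equation}
We take $\cN_1$ and $\cN_2$ of this form, with the same $\varepsilon$ and
the doublets
\begin{equation}
 L^{(1)}=\cosh t\,a+\sinh t\,\tilde a,\qquad L^{(2)}=b+\tilde b ,
 \label{eq:jumps}
\end{equation}
where $t>0$, and $a,b$ are the inputs of the two channels. Both satisfy the
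spanning condition. Their tensor product is the channel defined by all four
operators.

Each doublet obeys $[L_\mu,L_\nu^\dagger]=h\delta_{\mu\nu}$ and
$[L_1,L_2]=g$, with $(h,g)=(1,\sinh2t)$ for the first and $(0,2)$ for the
second. A unitary mixing of $L_1,L_2$ preserves $h$ and $|g|$, so we may take
$\sC(\psi)=\diag(c_1,c_2)$, with $\psi$ centered. Cauchy--Schwarz applied to
$\langle L_1L_2\rangle-\langle L_2L_1\rangle$ gives
\[
 |g|\le\sqrt{(c_1+h)c_2}+\sqrt{(c_2+h)c_1}.
\]
For the first channel this forces $\max_jc_j\ge\sinh^2t$, and for the second
it forces $c_1c_2\ge1$. The two limits in Eq.~\eqref{eq:weak} therefore add
up to at least
\begin{equation}
 \sinh^{2\alpha}t+2 .
 \label{eq:separate}
\end{equation}

For the joint input, put $x=(\tfrac12\sinh2t)^{1/2}$ and
\[
 u=e^{-t}\binom{-ix}{1},\quad v=e^{t}\binom{ix}{1},\quad
 w=\binom{i\cosh2t}{2x}.
\]
Direct multiplication gives
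\begin{align*}
 uu^\dagger+ww^\dagger-vv^\dagger&=\diag(1,0),\\
 uv^\top+vu^\top&=\diag(\sinh2t,2).
\end{align*}
By Eq.~\eqref{eq:doublet}, the doublets
\[
 \hat L^{(s)}=u_sa+w_sb+v_s\tilde a,\qquad s=1,2,
\]
and their adjoints have the same commutators as those of
Eq.~\eqref{eq:jumps}. The latter form a basis of the complex span of the
eight quadratures. The substitution $L^{(s)}\mapsto\hat L^{(s)}$, extended
to adjoints, is therefore a real symplectic map, and a Gaussian unitary $U$
satisfies $U^\dagger L^{(s)}U=\hat L^{(s)}$. In the Gaussian state
$\psi=U|0\rangle$ we have $\sC(\psi)=\bar vv^\top\otimes\id_2$. This matrix
has rank two, whereas product inputs give rank at least three. It follows
that
\begin{equation}
 \Tr\sC(\psi)^\alpha=2\bigl[e^{2t}(1+x^2)\bigr]^\alpha=2+6\alpha t+O(t^2).
 \label{eq:joint}
\end{equation}
For $\alpha<1/2$ and small $t$, this is below the value in
Eq.~\eqref{eq:separate}. For instance, $\alpha=1/4$ and $t=0.1$ give about
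$2.154$ against $2.316$. Fixing such a $t$ and then taking $\varepsilon$
small proves Eq.~\eqref{eq:nonadd}. By Lemma~\ref{lem:weak}, the input
$\psi$ itself gives the violation.

For states we use the channel--state correspondence of Ref.~\cite{MSW}.
Choose $\nu$ so that $\nu\id$ dominates the covariance of $\psi$. Let
$\rho_{V_s}$ be the output--environment state of $\cN_s$ for the thermal
input of covariance $\nu\id$. Almost every member of an ensemble of
$\rho_{V_s}$ lies in the range of the Stinespring isometry, so
$E^{\rm av}_{F,\alpha}(\rho_{V_s})\ge S^{\min}_\alpha(\cN_s)$. The image of
$\psi$ under the two isometries is a seed of $V_1\oplus V_2$, so
$G_\alpha(V_1\oplus V_2)\le S_\alpha[(\cN_1\otimes\cN_2)(\psi)]$. This
proves Eq.~\eqref{eq:nonaddstates}.\hfill$\square$

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}
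\setcounter{theorem}{0}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\providecommand{\theHtheorem}{}
\renewcommand{\theHtheorem}{S\arabic{theorem}}
\setcounter{section}{0}
\setcounter{secnumdepth}{2}
\renewcommand{\thesection}{S\Roman{section}}

\begin{center}
{\large\bfseries Supplemental Material}\\[4pt]
{\large\papertitle}
\end{center}

Section~\ref{sm:pairs} proves Theorem~\ref{thm:pairs}.
Section~\ref{sm:cover} establishes a covering estimate for Lipschitz maps,
which Sec.~\ref{sm:tails} uses to bound from below the Schmidt probabilities
of any vector with Gaussian tails. Theorem~\ref{thm:main} and
Corollary~\ref{cor:sim} follow in Sec.~\ref{sm:main}.
Section~\ref{sm:weak}, which is independent of the others, proves the
weak-coupling limit~\eqref{eq:weak}. The letters $c$ and $C$ denote positive
constants whose values may change between lines.

\section{The pair number}
\label{sm:pairs}

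Purity gives $\Gamma^{-1}=\Omega\Gamma\Omega^\top$, so the eigenvalues of a
seed of $V$ lie between $\|V\|^{-1}$ and $\|V\|$. Any sequence of seeds of
$V+\delta_n\id$, with $\delta_n\downarrow0$, therefore has a subsequence
converging to a seed of $V$. Rank cannot increase in a limit, and enlarging
$V$ cannot increase $k$. As $k$ is an integer, this proves
\begin{equation}
 k(V+\delta\id)=k(V)\quad\text{for all sufficiently small }\delta>0 .
 \label{eq:stable}
\end{equation}
The same limit allows us to assume strict physicality in the two lemmas
below.

\subsection{Coordinates for seeds}

Let $X+i\Omega>0$, and write its Williamson decomposition as $X=SDS^\top$,
with $S$ symplectic and $D>\id$ diagonal and commuting with $\Omega$. The
Cayley transform $\kappa(Y)=\id-2(Y+\id)^{-1}$ is an order isomorphism from
positive definite matrices onto symmetric strict contractions. It satisfies
\begin{equation}
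 \kappa(Y^{-1})=-\kappa(Y),\qquad
 \kappa(Y)-\kappa(Y')=2(Y'+\id)^{-1}(Y-Y')(Y+\id)^{-1}.
 \label{eq:cayley}
\end{equation}
By the first identity, $Y$ is pure exactly when $\kappa(Y)$ anticommutes with
$\Omega$. Put $Q=\kappa(D)$, so that $0<Q<\id$, and assign to each pure
covariance $\Gamma$ the matrix
\[
 Z=Q^{-1/2}\kappa(S^{-1}\Gamma S^{-\top})Q^{-1/2}.
\]
It is real symmetric and anticommutes with $\Omega$, so its spectrum is
symmetric about zero. Conversely, every such $Z$ with $\|Z\|\le1$ comes from
a seed of $X$, because $-Q\le Q^{1/2}ZQ^{1/2}\le Q$. The second identity in
Eq.~\eqref{eq:cayley} gives
\begin{equation}
 \rank(\Gamma-\Gamma')=\rank(Z-Z'),\qquad
 \ker(X-\Gamma)=T^{-1}\ker(\id-Z),\quad T=Q^{1/2}(D+\id)S^\top .
 \label{eq:dictionary}
\end{equation}

\subsection{Mixed covariances and disentangling noise}

\begin{lemma}[Purifying without raising the rank]\label{lem:purify}
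Every physical $X$ has a seed $\Gamma$ with
$\rank\Gamma_{AB}\le\rank X_{AB}$.
\end{lemma}

\begin{proof}
Adding $\delta\id$ leaves $X_{AB}$ unchanged, so assume $X+i\Omega>0$. Let
$\mathcal A=\mathbb R^{2d_A}\oplus0$. For symmetric $Y$ put
$N_Y=\{e\in\mathcal A:Ye\in\mathcal A\}$, a space of dimension
$2d_A-\rank Y_{AB}$. An alternating form on a space of dimension $n$ has an
isotropic subspace of dimension at least $n/2$. Hence there is a subspace
$E\subseteq N_X$ with $2\dim E\ge\dim N_X$ such that $TE$ is isotropic for
$\Omega$. Extend $TE$ to a Lagrangian subspace $\mathcal L$, and let $Z$ be
$+1$ on $\mathcal L$ and $-1$ on $\mathcal L^\perp=\Omega\mathcal L$. This
$Z$ defines a seed $\Gamma$ of $X$. By Eq.~\eqref{eq:dictionary}, $\Gamma$
and $X$ agree on $E$, so $E\subseteq N_\Gamma$.

If $e\in N_\Gamma$, then $e'=\Omega\Gamma e$ and $\Gamma e'=\Omega e$ both
lie in $\mathcal A$. Thus $\Omega\Gamma E\subseteq N_\Gamma$ as well. If $e$
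and $e'$ both belong to $E$, then
\[
 (X+i\Omega)(e-ie')=(\Gamma+i\Omega)(e-ie')=0,
\]
which forces $e=0$. Therefore $E\cap\Omega\Gamma E=\{0\}$, and
$\dim N_\Gamma\ge2\dim E\ge\dim N_X$.
\end{proof}

A seed of any $X\in\cC(V)$ is a seed of $V$, so Lemma~\ref{lem:purify} proves
Eq.~\eqref{eq:kmixed}. The next lemma proves Eq.~\eqref{eq:knoise} and
completes Theorem~\ref{thm:pairs}.

\begin{lemma}[Disentangling noise]
For physical $V$, one has $k(V)\le m$ if and only if $\rho_{V+P}$ is separable for
some real $P\ge0$ of rank at most $m$.
\end{lemma}

\begin{proof}
In the coordinates $q_\pm=(q_A\pm q_B)/\sqrt2$ and
$p_\pm=(p_A\pm p_B)/\sqrt2$, a squeezed pair has diagonal covariance, with
entries $e^{\pm2r}$ for $q_\pm$ and $e^{\mp2r}$ for $p_\pm$. Raising the
entry of $q_-$ to $e^{2r}$ is a noise of rank one. The result dominates the
pure product covariance with entries $e^{2r}$ for both positions and
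$e^{-2r}$ for both momenta. Doing this for each pair of a minimizing seed
gives a disentangling noise of rank $k(V)$.

Conversely, let $\gamma\le V+P$ be a pure product covariance, with
$\rank P\le m$. By Eq.~\eqref{eq:stable} we may assume $V+i\Omega>0$. Use
the coordinates above with $X=V$, and let $Z$ correspond to $\gamma$.
Monotonicity of $\kappa$ and Eq.~\eqref{eq:cayley} give $Z\le\id+P'$ for a
positive semidefinite $P'$ of rank at most $m$. So $Z$ has at most $m$
eigenvalues above $1$ and, by symmetry, at most $m$ below $-1$. Set
$Z'=f(Z)$ with $f(x)=\max\{-1,\min\{1,x\}\}$. Since $f$ is odd, $Z'$
anticommutes with $\Omega$ and defines a seed $\Gamma$ of $V$. Finally,
$\gamma_{AB}=0$ and Eq.~\eqref{eq:dictionary} give
$\rank\Gamma_{AB}\le\rank(\Gamma-\gamma)=\rank(Z'-Z)\le2m$.
\end{proof}

\section{A covering estimate for Lipschitz maps}
\label{sm:cover}

We need to show that a map whose derivative has rank at least $m$ spreads any
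large set over $m$ dimensions, uniformly in the map and the set. The
stopping-time method below follows the work of Jones \cite{Jones} and of
Azzam and Schul \cite{AzzamSchul}. We give a full proof because the kernel of
the derivative may vary with position and scale. For a set, $|\cdot|$ denotes
Lebesgue measure, and for a matrix it denotes the Frobenius norm.

\begin{lemma}[Covering estimate]\label{lem:cover}
Let $\mathcal K$ be a compact convex set of real $n'\times n$ matrices, all of
rank at least $m\ge1$, and let $v>0$. There is $c=c(\mathcal K,v)>0$ with the
following property. Suppose that $\Phi:\mathbb R^n\to\mathbb R^{n'}$ is
Lipschitz with $D\Phi\in\mathcal K$ almost everywhere, that $Q_0$ is a cube of
side $r\in\{1,2,4,\ldots\}$, and that $\Sigma\subseteq Q_0$ is a Borel set with
$|\Sigma|\ge v|Q_0|$. Then every cover of $\Phi(\Sigma)$ by unit balls has at
least $cr^m$ members.
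\end{lemma}

\begin{proof}
Let $\sigma>0$ be the minimum over $\mathcal K$ of the $m$th singular value,
and set $\eta=\sigma/(26\sqrt n)$. All cubes below are half-open dyadic
subcubes of $Q_0$. For a cube $P$, write $s(P)$ for its side, $3P$ for its
concentric triple, and $A_P$ for the average of $D\Phi$ over $P$. Convexity
gives $A_P\in\mathcal K$. Constants depend only on $\mathcal K$ and $v$.

\emph{Stopping cubes.} Declare $Q_0$ a stopping cube. For each stopping cube
$Q$, also declare the maximal $P\subset Q$ with $|A_P-A_Q|>\eta$ to be
stopping cubes. Summing over these $P$,
\[
 \int_Q|D\Phi-A_Q|^2\ge\sum_P\Bigl(\int_P|D\Phi-A_P|^2+\eta^2|P|\Bigr).
\]
This inequality telescopes over the generations, so the measures of all
stopping cubes add up to at most $C|Q_0|$. Every cube $P$ satisfies
$|A_P-A_{\hat P}|\le\eta$, where $\hat P$ is the smallest stopping cube
containing it.

\emph{Flatness.} There is an integer $h=h(\mathcal K)$ with this property: if
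$A\in\mathcal K$ and every subcube $P'\subset P$ of side $2^{-h}s(P)$ obeys
$|A_{P'}-A|\le2\eta$, then
\begin{equation}
 |\Phi(x)-\Phi(y)-A(x-y)|\le3\eta\sqrt n\,s(P)\qquad(x,y\in\overline P).
 \label{eq:flat}
\end{equation}
Otherwise, rescale a counterexample for each $h$ to the unit cube and
subtract constants. Along a subsequence the matrices converge to some $A$,
the maps converge uniformly, and their derivatives converge weakly. Every
dyadic average of the limiting derivative is within $2\eta$ of $A$, hence so
is the derivative itself almost everywhere. The left side of
Eq.~\eqref{eq:flat} is then at most $2\eta\sqrt n$ in the limit, a
contradiction.

Call $P$ \emph{irregular} if it contains a stopping cube of side at least
$2^{-h}s(P)$. Suppose that $P\subseteq Q$ and that no cube $P''$ with
$P\subseteq P''\subseteq Q$ is irregular. Each $P'\subset P$ of side
$2^{-h}s(P)$ then has the same smallest stopping ancestor as $Q$. Hence
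Eq.~\eqref{eq:flat} holds on $P$ with $A=A_Q$.

Call a cube \emph{marked} if its closure meets the closure of an irregular
cube of the same side. The measures of the marked cubes add up to at most
$C|Q_0|$. By Markov's inequality there is an integer $q_0=q_0(\mathcal K,v)$
such that the set $\Sigma'$ of points of $\Sigma$ lying in at most $q_0$
marked cubes has $|\Sigma'|\ge v|Q_0|/2$.

\emph{Induction on the number of marked cubes.} We claim that for each
$q\ge0$ there is a constant $C_q$ as follows. Let $s(Q)\ge1$, and let
$S\subseteq Q$ be a Borel set such that $\Phi(S)$ has diameter at most $\eta$
and each point of $S$ lies in at most $q$ marked cubes contained in $Q$. Then
\begin{equation}
 |S|\le C_q\,s(Q)^{n-m}.
 \label{eq:fiber}
\end{equation}

For $x\in S$, let $P(x)$ be the largest cube with $x\in P(x)\subseteq Q$ that
is irregular or has unit side. There are finitely many such cubes. Go through
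them in order of nonincreasing side, and select each one that is not
contained in the triple of a cube already selected. This gives cubes
$P_i=P(x_i)$, with $x_i\in S$ and sides $s_1\ge s_2\ge\dots\ge1$, whose triples
cover $S$. For $i<j$ the cube $P_j$ is disjoint from $3P_i$, so $z=x_i-x_j$
has maximum norm $|z|_\infty\ge s_i$.

Let $s$ be the power of two with $|z|_\infty<s\le2|z|_\infty$. Then
$s\le s(Q)$. The cubes of side $s$ containing $x_i$ and $x_j$ have
intersecting closures, and they strictly contain $P_i$ and $P_j$. By
maximality of $P_i$ and $P_j$, Eq.~\eqref{eq:flat} holds on both with
$A=A_Q$. Passing through a common point of the closures, and using
$|z|\ge1$, we find
\[
 |A_Qz|\le\eta+6\eta\sqrt n\,s\le13\eta\sqrt n\,|z|=\tfrac12\sigma|z| .
\]
Let $\pi$ project onto the orthogonal complement of the $m$ leading right
singular vectors of $A_Q$. Since $|A_Qz|\ge\sigma|z-\pi z|$, we obtain
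$|\pi z|\ge|z|/2\ge(s_i+s_j)/4$. The open balls of radius $s_i/4$ about the
points $\pi x_i$ are thus disjoint, and they lie in an $(n-m)$-dimensional
ball of radius $Cs(Q)$. Consequently
\begin{equation}
 \sum_is_i^{\,n-m}\le C\,s(Q)^{n-m}.
 \label{eq:packing}
\end{equation}
If $n=m$, then $\pi=0$ and only one cube is selected, so
Eq.~\eqref{eq:packing} still holds.

If $s_i=1$, then $|S\cap3P_i|\le3^n$. If $s_i>1$, then $P_i$ is irregular,
which requires $q\ge1$. In that case $3P_i\cap Q$ is a union of at most $3^n$
marked cubes, and the claim for $q-1$ applies in each of their children. It
gives $|S\cap3P_i|\le6^nC_{q-1}s_i^{\,n-m}$. Summing with
Eq.~\eqref{eq:packing} proves Eq.~\eqref{eq:fiber}, first for $q=0$ and then
for all $q$.

Finally, apply Eq.~\eqref{eq:fiber} with $Q=Q_0$ and $q=q_0$. A unit ball is
covered by boundedly many balls of diameter $\eta$, so its preimage meets
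$\Sigma'$ in measure at most $Cr^{n-m}$. Since $|\Sigma'|\ge vr^n/2$, the
lemma follows.
\end{proof}

\section{Gaussian tails bound the Schmidt spectrum from below}
\label{sm:tails}

For a unit vector $\psi$ and $\ell\in\mathbb R^{2d}$, define
$\Lambda_\psi(\ell)=2\log\langle\psi|e^{\ell\cdot\bR}|\psi\rangle
\in(-\infty,\infty]$. The same expression evaluated in $\rho_V$ equals
$\frac12\ell^\top V\ell$. Let $|x\rangle$ be the coherent state with mean
$x\in\mathbb R^{2d}$, and let $H_\psi(x)=(2\pi)^{-d}|\langle x|\psi\rangle|^2$
be the Husimi density. Under $H_\psi$, the variable $\ell\cdot x$ is
distributed as $\ell\cdot\bR$ plus an independent centered normal variable of
variance $|\ell|^2/2$. Together with the action of an exponential on a
coherent state, this gives
\begin{equation}
 \int e^{\ell\cdot x}H_\psi(x)\,\dd x=e^{\Lambda_\psi(\ell)/2+|\ell|^2/4},
 \qquad
 e^{\ell\cdot\bR/2}|x\rangle
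 =e^{i\varphi}e^{\ell\cdot x/2+|\ell|^2/8}\,|x+\ell/2\rangle ,
 \label{eq:husimi}
\end{equation}
for a real phase $\varphi$. In particular, the set where $\Lambda_\psi$ is
finite is convex.

Suppose that $\Lambda_\psi$ is finite everywhere. It is then smooth, by the
first identity. The normalized filtered vector
$\psi_\ell=e^{-\Lambda_\psi(\ell)/4}e^{\ell\cdot\bR/2}\psi$ has Husimi density
$e^{-\Lambda_\psi(\ell)/2+\ell\cdot x+|\ell|^2/4}H_\psi(x+\ell/2)$, and
substitution in the first identity yields
\begin{equation}
 \Lambda_{\psi_\ell}(h)=\Lambda_\psi(\ell+h)-\Lambda_\psi(\ell).
 \label{eq:shift}
\end{equation}
Expanding in $h$ shows that $\psi_\ell$ has mean
$\frac12\nabla\Lambda_\psi(\ell)$ and covariance
$\nabla^2\Lambda_\psi(\ell)$. Every Hessian of $\Lambda_\psi$ is therefore
physical, and $\Lambda_\psi$ is convex.

\begin{theorem}[Schmidt spectrum under Gaussian tails]\label{thm:tails}
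Let $W$ be physical with $k=k(W)\ge1$, and let $\delta>0$. There is
$C=C(W,\delta)$ such that every unit vector $\psi$ satisfying
\begin{equation}
 \Lambda_\psi(\ell)\le\beta+\tfrac12\ell^\top(W-\delta\id)\ell
 \qquad(\ell\in\mathbb R^{2d})
 \label{eq:subgauss}
\end{equation}
for some $\beta\ge0$ obeys $p_M(\psi)\ge\exp[-C(\beta+M^{1/k})]$ for all
$M\ge1$.
\end{theorem}

\begin{proof}
Write $\Lambda=\Lambda_\psi$ and $w=\|W\|$. Constants depend only on $W$ and
$\delta$. The hypothesis does not bound the Hessian of $\Lambda$, so we first
replace $\Lambda$ by a function whose Hessian lies in $\cC(W)$ and which
agrees with $\Lambda$ on a large set. These two steps use the convex-envelope
argument of Ref.~\cite{ALL} and the Alexandrov--Bakelman--Pucci contact
argument \cite{CaffarelliCabre}.

\emph{The envelope.} Put $g(\ell)=\frac12\ell^\top W\ell-\Lambda(\ell)$. Then
$g(0)=0$, $g(\ell)\ge\delta|\ell|^2/2-\beta$, and $\nabla^2g\le w\id$. Let
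$\check g$ be the largest convex function below $g$. Since $g$ is continuous
and superlinear, each $\ell$ is a finite convex combination
$\sum_it_i\ell_i$ with $\check g(\ell)=\sum_it_ig(\ell_i)$ \cite{BHU}. Hence
\begin{equation}
 \check g(\ell+h)\le\sum_it_i\,g(\ell_i+h)\quad\text{for all }h,
 \text{ with equality at }h=0 .
 \label{eq:touch}
\end{equation}
It follows that
$0\le\check g(\ell+h)+\check g(\ell-h)-2\check g(\ell)\le w|h|^2$, so
$\check g$ is differentiable and $\nabla\check g$ is $w$-Lipschitz. At almost
every $\ell$ it is twice differentiable, and there Eq.~\eqref{eq:touch} gives
$0\le\nabla^2\check g(\ell)\le W-\sum_it_i\nabla^2\Lambda(\ell_i)$. Thus
$U(\ell)=\frac12\ell^\top W\ell-\check g(\ell)$ has a Lipschitz gradient and
\begin{equation}
 \nabla^2U\in\cC(W)\quad\text{almost everywhere}.
 \label{eq:hessU}
\end{equation}
At a contact point, where $g(\ell)=\check g(\ell)$, we have
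$\nabla U(\ell)=\nabla\Lambda(\ell)$, and $g$ lies above its tangent plane.
With the convexity of $\Lambda$, this gives
\begin{equation}
 0\le\Lambda(\ell+h)-\Lambda(\ell)-h\cdot\nabla\Lambda(\ell)
 \le\tfrac12w|h|^2\qquad(h\in\mathbb R^{2d}).
 \label{eq:contact}
\end{equation}

\emph{The contact set is large.} Let $r\in\{1,2,4,\ldots\}$ satisfy
$r^2>16\beta/\delta$, and let $\Sigma$ be the set of contact points in
$Q_0=[-r/2,r/2)^{2d}$. For $|y|\le\delta r/8$ and $|\ell|\ge r/2$,
\[
 g(\ell)-y\cdot\ell\ge\delta|\ell|^2/4-\beta>0=g(0).
\]
The function $g(\ell)-y\cdot\ell$ therefore attains its global minimum inside
$Q_0$. A minimizer is a contact point at which $\nabla\check g=y$. So
$\nabla\check g(\Sigma)$ contains a ball of radius $\delta r/8$, and the
Lipschitz bound on $\nabla\check g$ gives $|\Sigma|\ge v|Q_0|$ for a constant
$v>0$.

\emph{Many separated means.} Let $\xi(\ell)=\frac12\nabla U(\ell)$, and apply
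Lemma~\ref{lem:cover} to $\Phi(\ell)=(\ell_B,\xi_B(\ell))$. By
Eq.~\eqref{eq:hessU}, its derivative lies almost everywhere in the compact
convex set
\[
 \mathcal K=\left\{\begin{pmatrix}0&\id\\X_{BA}/2&X_B/2\end{pmatrix}:
 X\in\cC(W)\right\}.
\]
By Eq.~\eqref{eq:kmixed}, these matrices have rank at least $2d_B+2k$.
Covering $\Phi(\Sigma)$ thus takes at least $cr^{2d_B+2k}$ unit balls.

Let $\Delta\ge1$ be a constant to be fixed in the next step. Divide the range
of $\ell_B$ into $r^{2d_B}$ unit cells. For each cell, choose a maximal
$\Delta$-separated subset of the values $\xi_B(\ell)$, with $\ell\in\Sigma$
and $\ell_B$ in that cell. If every such subset has at most $N$ points, then
$C_\Delta Nr^{2d_B}$ unit balls cover $\Phi(\Sigma)$. Hence some cell supplies
at least $c_\Delta r^{2k}$ points. Take the least admissible $r$ with
$c_\Delta r^{2k}\ge M$, so that
\begin{equation}
 r^2\le C(\beta+M^{1/k}).
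 \label{eq:r}
\end{equation}
We obtain contact points $\hat\ell^1,\ldots,\hat\ell^M\in Q_0$ whose $B$
components share a unit cell, and whose means $\xi^i=\xi(\hat\ell^i)$ obey
$|\xi_B^i-\xi_B^j|\ge\Delta$ for $i\ne j$.

\emph{A nearly diagonal matrix.} Let $\ell_B^0$ be the center of the cell, and
set $\ell^i=(\hat\ell_A^i,\ell_B^0)$ and $\psi_i=\psi_{\ell^i}$. Since
$|\ell^i-\hat\ell^i|\le\sqrt{2d}$, Eqs.~\eqref{eq:shift} and
\eqref{eq:contact} give
\begin{equation}
 \langle\psi_i|e^{h\cdot(\bR-\xi^i)}|\psi_i\rangle
 \le C_1:=e^{w(1+\sqrt{2d})^2/4}\qquad(|h|\le1).
 \label{eq:localized}
\end{equation}
By Eq.~\eqref{eq:husimi} and Markov's inequality, at least half the mass of
$H_{\psi_i}$ lies within a constant distance $C_2$ of $\xi^i$. There is
therefore a point $x^i$ with $|x^i-\xi^i|\le C_2$ and
$|\langle x^i|\psi_i\rangle|\ge c_2>0$. For any $x$, Cauchy--Schwarz and
Eq.~\eqref{eq:localized}, with $h$ a unit vector along $x-\xi^i$, give
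\[
 |\langle x|\psi_i\rangle|^2
 \le\langle x|e^{-h\cdot(\bR-\xi^i)}|x\rangle\,C_1
 =C_1e^{1/4-|x-\xi^i|}.
\]
The $M\times M$ matrix $\mathsf G_{ij}=\langle x_A^i,x_B^j|\psi_i\rangle$ thus
satisfies
\[
 |\mathsf G_{ii}|\ge c_2,\qquad
 |\mathsf G_{ij}|\le C_3\,e^{-|\xi_B^i-\xi_B^j|/2},
\]
where $c_2$ and $C_3$ depend only on $w$ and $d$. For $\Delta$-separated
points in $\mathbb R^{2d_B}$, the sum
$\sum_{j\ne i}e^{-|\xi_B^i-\xi_B^j|/2}$ tends to zero as $\Delta\to\infty$,
uniformly in the points and in their number. Fix $\Delta$ so that every
off-diagonal absolute row sum and column sum of $\mathsf G$ is at most
$c_2/2$. By the Schur test, the off-diagonal part then has norm at most
$c_2/2$. All singular values of $\mathsf G$ are therefore at least $c_2/2$.

\emph{Removing the filters.} Bob's filter does not depend on $i$, so
$\mathsf G_{ij}=\langle u_i\otimes v_j|\psi\rangle$, where
\[
 u_i=e^{-\Lambda(\ell^i)/4}e^{\ell_A^i\cdot\bR_A/2}|x_A^i\rangle,\qquad
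 v_j=e^{\ell_B^0\cdot\bR_B/2}|x_B^j\rangle .
\]
Convexity gives $\Lambda(\ell)\ge-\Lambda(-\ell)$. With
Eq.~\eqref{eq:subgauss} and $\beta\le Cr^2$, this bounds $|\Lambda|$ by $Cr^2$
on $2Q_0$, and hence $|\nabla\Lambda|$ by $Cr$ on $Q_0$. Thus $|x^i|\le Cr$,
and Eq.~\eqref{eq:husimi} gives $\|u_i\|,\|v_j\|\le e^{Cr^2}$. The matrix
$\mathsf G$ is the coefficient operator of $\psi$ multiplied on each side by
an operator of norm at most $\sqrt M\,e^{Cr^2}$. Comparing $M$th singular
values, we obtain $c_2/2\le Me^{2Cr^2}\sqrt{p_M(\psi)}$. Since
$M\le c_\Delta r^{2k}$, the theorem follows from Eq.~\eqref{eq:r}.
\end{proof}

\section{Dilution, small orders, and channel simulation}
\label{sm:main}

\subsection{Lower bounds in Theorem~\ref{thm:main}}

By Eq.~\eqref{eq:stable}, choose $\delta>0$ so that $W=V+3\delta\id$ has
$k(W)=k$. Define
\[
 I(\psi)=\int\langle\psi|e^{\ell\cdot\bR}|\psi\rangle\,
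          e^{-\ell^\top(V+\delta\id)\ell/4}\,\dd\ell .
\]
For every ensemble $\mu$ of $\rho_V$, Tonelli's theorem gives
$\int I\,\dd\mu=\int e^{-\delta|\ell|^2/4}\dd\ell=(4\pi/\delta)^d$. If
$I(\psi)<\infty$, then $\Lambda_\psi$ is finite on a convex set of full
measure, hence everywhere. The function $e^{\Lambda_\psi/2}$ is then convex,
and its value at $\ell$ is at most its average over the unit ball about
$\ell$. Therefore
\[
 e^{\Lambda_\psi(\ell)/2}
 \le C\,I(\psi)\max_{|h|\le1}e^{(\ell+h)^\top(V+\delta\id)(\ell+h)/4}
 \le C'I(\psi)\,e^{\ell^\top(V+2\delta\id)\ell/4}.
\]
Almost every member of the ensemble thus satisfies Eq.~\eqref{eq:subgauss}
with $\beta(\psi)=2\log[C'I(\psi)]$, which is nonnegative because
$\Lambda_\psi(0)=0$. Jensen's inequality gives $\int\beta\,\dd\mu\le\beta_0$,
where $\beta_0$ does not depend on $\mu$.

Theorem~\ref{thm:tails} and a second use of Jensen's inequality yield
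\[
 \int p_{M+1}(\psi)\,\dd\mu\ge\exp\bigl\{-C[\beta_0+(M+1)^{1/k}]\bigr\}.
\]
By Eq.~\eqref{eq:fid}, this proves the lower bound in Eq.~\eqref{eq:main}.
For $0<\alpha<1$, take $M=\lceil\alpha^{-k}\rceil$, so that
$\alpha M^{1/k}\le2$. Since $\Tr\psi_A^\alpha\ge1$,
\[
 S_\alpha(\psi_A)\ge\log\Tr\psi_A^\alpha\ge\log\bigl[Mp_M(\psi)^\alpha\bigr]
 \ge k\log(1/\alpha)-C[\beta(\psi)+2].
\]
Averaging gives $E^{\rm av}_{F,\alpha}(\rho_V)\ge k\log(1/\alpha)-C$.

\subsection{Upper bounds in Theorem~\ref{thm:main}}

Take a seed with $k$ pairs. Its Schmidt probabilities are
$\prod_{j=1}^k(1-\theta_j)\theta_j^{n_j}$, with $0<\theta_j<1$ and integers
$n_j\ge0$. All members of its displacement ensemble have this spectrum. At most
$M$ strings have all $n_j<\lfloor M^{1/k}\rfloor$, so Eq.~\eqref{eq:fid} gives
\begin{equation}
 1-F_V^*(1,M)\le\sum_{j=1}^k\theta_j^{\lfloor M^{1/k}\rfloor}.
 \label{eq:truncate}
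\end{equation}
This proves the upper bound in Eq.~\eqref{eq:main} for large $M$. As
$F_V^*(1,M)>0$, decreasing $c$ covers the remaining values. Each pair has
entropy $[\alpha\log(1-\theta_j)-\log(1-\theta_j^\alpha)]/(1-\alpha)$. This is
$\log(1/\alpha)+O(1)$ as $\alpha\to0$, and it stays bounded as $\alpha\to1$.
Hence $G_\alpha(V)\le k\log(1/\alpha)+C$ on $(0,1)$. Together with
$E^{\rm av}_{F,\alpha}\le E^{\rm c}_{F,\alpha}\le G_\alpha$, this completes the
proof.

\subsection{Proof of Corollary~\ref{cor:sim}}

We use the two reductions from Sec.~SVI of Ref.~\cite{GA}. Teleportation with
gain $\sqrt\tau$ through a two-mode squeezed vacuum of squeezing $r$
implements the channel with noise $(1+\tau)\cosh2r-2\sqrt\tau\sinh2r$
\cite{BK,Liuzzo}. This expression equals $1+\tau$ at $r=0$. Its infimum is
$|1-\tau|$, which is attained unless $\tau=1$. So it equals $y$ at some finite
$r>0$. Replace $n$ such resources by their normalized truncation to Schmidt
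rank $M$. The protocol and any test together act as a channel on the resource,
so the simulation fidelity is at least the squared overlap of the two
resources. The estimate in Eq.~\eqref{eq:truncate}, with $n$ pairs, gives the
upper bound on the error.

For the converse, send one arm of a two-mode squeezed vacuum, with local
covariance $z\id$ and $z>1$, into each use. Let $V$ be the ideal
reference--output covariance of one use. Its diagonal blocks are $z\id$ and
$(\tau z+y)\id$, and its off-diagonal block is
$\sqrt{\tau(z^2-1)}\diag(1,-1)$. It is not PPT, because $y<1+\tau$ implies
$(z-1)(\tau z+y-1)<\tau(z^2-1)$. Thus $k(V^{\oplus n})=n$ by
Eq.~\eqref{eq:pt}. Alice can prepare the probes locally, so every simulator
is also a dilution protocol, and
$F^{\rm sim}_{n,M}(\cN)\le F^*_{V^{\oplus n}}(1,M)$.
Theorem~\ref{thm:main} gives the lower bound on the error.

\section{Minimum output entropy at weak coupling}
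\label{sm:weak}

At weak coupling, the loss of purity is governed by the variances of the
coupling operators, as in the predictability sieve of Ref.~\cite{ZHP}. To
obtain the minimum output entropy we must also control inputs that vary with
the coupling and have no energy bound.

\begin{lemma}[Weak-coupling limit]\label{lem:weak}
Let $0<\alpha<1$. Let $L_1,\ldots,L_m$ be complex linear combinations of the
quadratures of $d$ modes which, together with their adjoints, span all
quadratures. Let $\cN_\varepsilon$ be the channel defined by
Eq.~\eqref{eq:coupling}. For each fixed pure Gaussian $\psi$,
\begin{equation}
 \Tr\cN_\varepsilon(\psi)^\alpha
 =1+\varepsilon^{2\alpha}\Tr\sC(\psi)^\alpha+o(\varepsilon^{2\alpha}).
 \label{eq:gaussweak}
\end{equation}
Moreover, Eq.~\eqref{eq:weak} holds, with the infimum taken over pure states
of finite energy.
\end{lemma}

\begin{proof}
Displacing the input changes neither $\sC$ nor the output spectrum. Since
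$\Tr\omega^\alpha$ is concave in $\omega$, pure inputs suffice for the infimum
of the output entropy.

\emph{Gaussian inputs.} For a pure input, the output and the environment have
the same nonzero spectrum. We have
$U_\varepsilon^\dagger e_jU_\varepsilon=e_j+\varepsilon L_j+O(\varepsilon^2)$,
with a remainder linear in the quadratures. For centered $\psi$, the final
environment therefore has
$\langle e_j^\dagger e_l\rangle=\varepsilon^2\sC(\psi)_{jl}+O(\varepsilon^3)$
and $\langle e_je_l\rangle=O(\varepsilon^2)$. In particular its covariance is
$\id+O(\varepsilon^2)$. First-order perturbation of the eigenvalue $1$ of
$i\Omega$ involves only the first set of moments. It gives the symplectic
eigenvalues $1+2\varepsilon^2c_j+o(\varepsilon^2)$, where $c_j$ are the
eigenvalues of $\sC(\psi)$. The spectrum is then a product of geometric
distributions with ratios $\theta_j=\varepsilon^2c_j+o(\varepsilon^2)$, and
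expanding $\prod_j(1-\theta_j)^\alpha/(1-\theta_j^\alpha)$ proves
Eq.~\eqref{eq:gaussweak}.

The matrix $\sC(\psi)$ depends only on the covariance of $\psi$ and increases
with it. Passing to a seed of that covariance shows that Gaussian states
suffice for the infimum in Eq.~\eqref{eq:weak}. Hence the limit superior of
the left side is at most the right side.

\emph{Compactness of good inputs.} For the reverse inequality, take a sequence
$\varepsilon\to0$ and pure inputs $\psi_\varepsilon$ whose outputs
$\omega_\varepsilon$ are such that
$\varepsilon^{-2\alpha}(\Tr\omega_\varepsilon^\alpha-1)$ has a finite limit.
Let $p_1\ge p_2\ge\dots$ be the eigenvalues of $\omega_\varepsilon$. The bound
$\Tr\omega_\varepsilon^\alpha\ge p_1^{\alpha-1}$ gives $p_1\to1$. The bound
$\Tr\omega_\varepsilon^\alpha\ge p_1+(1-p_1)^\alpha$ then gives
\begin{equation}
 1-p_1=O(\varepsilon^2).
 \label{eq:p1}
\end{equation}

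The channel acts on characteristic functions
$\chi(\zeta)=\langle e^{i\zeta\cdot\bR}\rangle$ by
$\chi(\zeta)\mapsto\chi(X^\top\zeta)e^{-\zeta^\top Y\zeta/4}$. Expanding
Eq.~\eqref{eq:coupling} gives
\[
 X=\id+O(\varepsilon^2),\qquad
 \zeta^\top Y\zeta=2\varepsilon^2\sum_j\bigl|[\zeta\cdot\bR,L_j]\bigr|^2
                   +O(\varepsilon^3)|\zeta|^2\ge c\,\varepsilon^2|\zeta|^2 ,
\]
where the last step uses the spanning assumption. Let $\chi_\varepsilon$ be
the characteristic function of $\psi_\varepsilon$, and let $\mathbb E$ denote
expectation under the probability density
$(2\pi)^{-d}|\chi_\varepsilon(\zeta)|^2$. Plancherel's theorem and a change of
variables give
\[
 p_1^2\le\Tr\omega_\varepsilon^2
 \le(1+C\varepsilon^2)\,\mathbb E\,e^{-c\varepsilon^2|\zeta|^2}.
\]
With Eq.~\eqref{eq:p1}, this implies
$\mathbb E\min\{|\zeta|^2,\varepsilon^{-2}\}\le C$.

Write $\zeta\cdot\bR=\zeta_q\cdot\hat q+\zeta_p\cdot\hat p$. By Plancherel's
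theorem in $\zeta_q$, the marginal density of $\zeta_p$ is
$\int|\psi_\varepsilon(q)|^2|\psi_\varepsilon(q+\zeta_p)|^2\dd q$. So
$\zeta_p$ is distributed as the difference of two independent position
measurements on $\psi_\varepsilon$. Likewise, $\zeta_q$ is distributed as the
difference of two independent momentum measurements. Fixing a suitable value
of one outcome in each pair, and displacing $\psi_\varepsilon$ by those
values, we may assume
\[
 \langle\psi_\varepsilon|\min\{|\hat q|^2,\varepsilon^{-2}\}|\psi_\varepsilon\rangle\le C,
 \qquad
 \langle\psi_\varepsilon|\min\{|\hat p|^2,\varepsilon^{-2}\}|\psi_\varepsilon\rangle\le C .
\]
The position and momentum distributions of the sequence are therefore tight. A
bounded subset of $L^2$ with both properties is relatively compact
\cite{Pego}. Along a subsequence, $\psi_\varepsilon$ converges in norm to a
unit vector $\psi$, which has finite energy by Fatou's lemma.

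\emph{The small eigenvalues.} Let $\Pi$ project the system onto total photon
number at most $n$, with $n$ large enough that $\Pi\psi\ne0$. Let
$|1_j\rangle=e_j^\dagger|0\rangle$. Vectors of bounded photon number lie in the
domain of the generator of $U_\varepsilon$. For $u$ in the range of $\Pi$, we
can thus expand $U_\varepsilon^\dagger$ on the bra and obtain
\[
 \langle u,0|U_\varepsilon|\psi_\varepsilon,0\rangle=\langle u|\psi\rangle+o(1),
 \qquad
 \langle u,1_j|U_\varepsilon|\psi_\varepsilon,0\rangle
   =\varepsilon\langle u|L_j\psi\rangle+o(\varepsilon).
\]
The coefficient operator of $U_\varepsilon|\psi_\varepsilon,0\rangle$ therefore
has a finite-dimensional compression with columns $\Pi\psi+o(1)$ and
$\varepsilon[\Pi L_j\psi+o(1)]$, $j=1,\ldots,m$. Right multiplication by a
matrix $\id+O(\varepsilon)$ makes the last $m$ columns orthogonal to the
first, and changes each singular value by a factor $1+O(\varepsilon)$. Let
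$\sC_n$ be the Gram matrix of the components of the vectors $\Pi L_j\psi$
orthogonal to $\Pi\psi$, and let $c_{n,1}\ge\dots\ge c_{n,m}$ be its
eigenvalues. Compression cannot increase singular values, so
$p_{j+1}\ge\varepsilon^2[c_{n,j}-o(1)]$. By Eq.~\eqref{eq:p1} and
$\alpha<1$,
\[
 \lim\varepsilon^{-2\alpha}(\Tr\omega_\varepsilon^\alpha-1)\ge\Tr\sC_n^\alpha .
\]
As $\psi$ has finite energy, $\sC_n\to\sC(\psi)$ when $n\to\infty$. The limit
is thus at least $\Tr\sC(\psi)^\alpha$. Applying this to inputs that minimize
$\Tr\omega_\varepsilon^\alpha$ up to $o(\varepsilon^{2\alpha})$ gives the
matching bound on the limit inferior, and proves Eq.~\eqref{eq:weak}.
\end{proof}

\end{document}
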